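# When Is It Worth Collecting Noisy Data Instead of Expert Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy demonstrations show a learner how to recover from mistakes. Kumar et al. (2022) argue that offline reinforcement learning (RL) on such data can therefore beat behavioral cloning (BC) on an equal amount of expert data, by a factor of $\sqrt H$ at horizon $H$. We determine how large this advantage can be when the data must be collected in $k$ rounds. Consider MDPs with $S$ states in which states do not recur and one mistake costs at most $\Delta$. With $n\ge S$ episodes, the minimax suboptimality is
$$\frac Sn\,\min\Big\{1,\ \Delta\Big(1+\frac Sk\Big)\Big\},$$
up to a factor that is subpolynomial in $k/\Delta$. BC on expert data already attains $S/n$. For $\Delta=1/H$, noise injection and a constant number of BC deployments thus gain only polylogarithmic factors, and no number of rounds polynomial in $H$ gives a polynomial gain for all $S$. When $S$ is polynomial in $H$, a gain of $\sqrt H$ takes about $S/\sqrt H$ rounds. The lower bound uses two actions and covers every learner, including those that see rewards and the expert's action at every visited state.

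## 1 Introduction

A policy cloned from an expert can fail because one mistake takes it to states that the demonstrations never reach. A common remedy is to spend the data budget on imperfect behavior, so that the dataset contains recoveries. Kumar et al. (2022) support this remedy with a guarantee for offline RL under a coverage condition, which they interpret as a $\sqrt H$ improvement over BC on expert data (their Corollary 4.2). They recommend obtaining the data from noisy scripted policies, or by deploying a cloned policy and storing its rollouts (their Practical Observation 4.3).

That guarantee takes a well-covering dataset as given. In practice, a collector commits to a behavior, records a batch, and perhaps repeats this a few times. The recoveries worth recording depend on where the final policy will err, and this changes as data arrives. We therefore ask: *how many rounds of collection does it take for noisy data to beat the same amount of expert data?*

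We answer this question up to subpolynomial factors, in environments chosen to favor noisy data. There are no critical states, so a single mistake costs only $1/H$, and updating the collector after every episode improves on BC by a factor of $H$. Our main result is that almost none of this improvement is available with fewer than $S/H$ rounds. A simple algorithm matches the lower bound for every number of rounds. The result also gives the number of iterations that DAgger-style methods need to realize their statistical advantage in this class. A second lower bound, for states that include the time step, shows that the one-round and two-round recipes gain at most polylogarithmic factors there too.

## 2 Related Work

Compounding errors in BC were analyzed by Ross and Bagnell (2010), and the tabular minimax rate was found by Rajaraman et al. (2020). Methods that collect recovery data fall into two groups: **(1)** *noise injection*, which perturbs the expert (Laskey et al., 2017), and **(2)** *dataset aggregation*, which runs the learner and asks the expert for labels (Ross et al., 2011). Our protocol contains both, followed by any offline RL algorithm.

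*When does interaction improve on BC?* The closest result is due to Rajaraman et al. (2021). For time-indexed MDPs in which a mistake costs at most $\Delta$, they show that expert data gives rate $S/n$ and fully sequential interaction gives $\Delta S/n$, in our normalization. Their lower bound concerns unperturbed demonstrations, so it leaves open both noise injection and batched collection. Foster et al. (2024) show that interaction brings no worst-case gain over general policy classes. Recent work finds other benefits of interaction, in representation (Viano et al., 2026) and under corrupted expert feedback (Sriraman et al., 2026). We know of no earlier characterization of the dependence on the number of rounds. It contrasts with online RL, where $O(H+\log\log n)$ batches give near-optimal regret for large $n$ (Zhang et al., 2022).

Our upper bound is a batched version of the tabular DAgger argument, preceded by one round of BC. The lower bound needs a new construction. Its layout resembles a skip list (Pugh, 1990). Its random path lengths use the stability of exponential tails under shifts, an idea familiar from differential privacy (Dwork et al., 2006).

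## 3 Problem Setup and Preliminaries

Consider a finite MDP with discount factor $\gamma$ and horizon $H=1/(1-\gamma)\ge2$. Let $J(\pi)$ be the expected discounted return, and let $V^*,Q^*$ be the optimal value functions. The expert $\pi^*$ is a deterministic optimal policy. A state is *terminal* if it is absorbing and its reward does not depend on the action. There are $S$ nonterminal states.

**Condition 3.1 (Bounded return).** Rewards are nonnegative, and every trajectory from every state has discounted return at most $1$.

**Condition 3.2 (No critical states).** For a given $\Delta\in[1/H,1]$, every pair satisfies $V^*(s)-Q^*(s,a)\le\Delta$.

**Condition 3.3 (No revisits).** No trajectory visits a nonterminal state twice.

The first condition is from Kumar et al. (2022). The second is the strongest form of their non-criticality condition, in which every action is good. Without the last two conditions, a lower bound of order $S/n$ is immediate. One takes rare initial states at which a mistake is fatal, or is repeated forever, and notes that noise cannot make an initial state more frequent. Imposing them gives recovery data a chance to help.

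**Data collection.** An episode starts from the initial distribution and stops after each step with probability $1-\gamma$. Thus $n$ episodes contain $nH$ transitions on average.

**Definition 3.1 ($k$-round learner).** In each of $k$ rounds, the learner uses the earlier data to choose a number of episodes and a behavior policy for each. A behavior policy may use the history of its own episode and the expert's action at the current state. At the end of the round, the learner receives all states, actions, rewards and expert actions from these episodes. After at most $n$ episodes in total, it outputs a policy. This policy may depend on the history, but it cannot consult the expert.

Any fixed noise-injection scheme is a one-round learner. Cloning the expert, deploying the clone, and running offline RL on the combined data is a two-round learner. Let
$$\mathcal R_k=\inf_{k\text{-round learners}}\ \sup_{\text{MDP},\,\pi^*}\ \mathbb E\big[J(\pi^*)-J(\hat\pi)\big],$$
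where the supremum is over instances satisfying Conditions 3.1–3.3.

**Notation.** We assume $n\ge S\ge4$. Logarithms are natural. For a sufficiently large universal constant $c$, set
$$\Phi_k=\frac Sn\min\Big\{1,\Delta\Big(1+\frac Sk\Big)\Big\},\qquad \iota=\Big\lceil20\log\frac{8k}{\Delta}\Big\rceil,\qquad \Lambda=\iota^{c}\exp\Big(c\sqrt{\log(3k)\log\iota}\Big).$$
The factor $\Lambda$ is $(k/\Delta)^{o(1)}$ and does not depend on $S$ or $n$.

## 4 Theoretical Comparison of Noisy and Expert Data

BC on $n$ expert episodes has suboptimality $O(S/n)$. With $N=nH$ transitions, this is the rate $SH/N$ of Kumar et al. (2022). We first show what repeated collection can gain over this baseline, and then that no learner gains substantially more.

### 4.1 Performance Guarantee for Repeated Collection

Algorithm 1 spends half of its budget on expert data. In later rounds it follows the expert at states it has already seen, acts uniformly elsewhere, and records the expert's actions.

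**Theorem 4.1 (Performance of repeated collection).** *For every $k\ge1$, Algorithm 1 has expected suboptimality at most $16\,\Phi_k$.*

The proof is in Appendix B.1. After the first round, only an $O(S/n)$ fraction of episodes reach an unseen state. Each later batch therefore contains $O(S/k)$ such episodes on average. This limits how often a state can cause a mistake before it is learned.

### 4.2 Comparison Under a Limited Number of Rounds

The term $S/k$ might seem to be a defect of Algorithm 1. A collector that can consult the expert could try to anticipate the states that later policies will visit. Our main theorem shows that this helps very little.

**Theorem 4.2 (Lower bound for every $k$-round learner).** *For every $k\ge1$,*
$$\mathcal R_k\ \ge\ \Phi_k/\Lambda .$$
*This holds with two actions, even if the learner knows the MDP up to the names of the states and the identity of the correct action at each state.*

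The proof is in Appendix B.2. The instance contains a long sequence of *ladders*, which are regions where an uninformed policy makes many consecutive mistakes. A ladder is easy to learn once reached, so we need more than $k$ of them. We must also stop the learned policy from following the expert out of the sequence. Placing a full set of rare states after every ladder would do this, but would cost a factor of $k$ in the number of states.

We share the rare states instead. The expert leaves a ladder through *corridors* of increasing width, shared by increasingly large groups of ladders. A mistake in a corridor skips the rest of its group. Wide corridors take many rounds to learn, so a learned policy acquires long skips slowly.

The difficulty is that the collector can follow the expert into a wide corridor and err there on purpose. We randomize the corridor lengths so that it cannot tell when to do this. A collector that goes far enough to skip ahead has a constant chance of going too far, in which case it sees no further ladders.

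**Corollary 4.1 (Size of the advantage).** *Fix $\sigma\ge1$ and $\kappa\ge0$. Let $\Delta=1/H$, $S=\lceil H^\sigma\rceil$ and $k=\lceil H^\kappa\rceil$. As $H\to\infty$, uniformly in $n\ge S$,*
$$\mathcal R_k=\frac Sn\,H^{-g+o(1)},\qquad g=\min\{1,\max\{0,\kappa-\sigma+1\}\}.$$

This follows from the two theorems because $\Lambda=H^{o(1)}$. Up to such factors, the trade-off is as follows.

| Rounds | Best worst-case gain over BC |
|---|---|
| at most $S/H$ | none |
| $S/\sqrt H$ | $\sqrt H$ |
| at least $S$ | $H$ |

For arbitrary $S$, a gain of $\sqrt H$ requires either $k>S/H$ or $\Lambda\ge\sqrt H$. The latter forces $k\ge\exp(\Omega(\log^2H/\log\log H))$.

These results do not contradict the inequality in Corollary 4.2 of Kumar et al. (2022), which assumes that an i.i.d. dataset with suitable coverage is available. They show that the suggested ways of collecting data cannot guarantee the corresponding gain.

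> **Practical Observation 4.1.** The absence of critical states does not by itself justify replacing expert data with noisy data. A polynomial worst-case gain also requires very frequent updates of the collection policy.

### 4.3 Comparison Under Time-Indexed States

Call an instance *time-indexed with width $S_0$* if $H$ is an integer, the nonterminal states are $\{1,\dots,S_0\}\times\{0,\dots,H-1\}$, and the second coordinate equals the time step. Then $S=S_0H$. Apart from discounting, which changes the loss in our construction by a constant factor, this is the model of Rajaraman et al. (2021).

**Theorem 4.3 (Lower bound with time-indexed states).** *Let $\Delta=1/H$ and $k\Lambda\le\min\{H,S_0\}$. Every $k$-round learner has expected suboptimality at least $S/(nk\Lambda)$ on some two-action, time-indexed instance of width $S_0$ satisfying Conditions 3.1–3.3.*

The proof is in Appendix B.3. Up to logarithms, it extends the known lower bound for expert data to arbitrary noise injection and to any constant number of deployments.

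> **Practical Observation 4.2.** In both models, adding one batch of BC rollouts improves the worst-case rate by at most polylogarithmic factors, even when the expert relabels the rollouts.

## 5 Discussion

We have shown that the advantage of noisy data over expert data is governed by the number of collection rounds, and we have determined this dependence up to the factor $\Lambda$. We do not know whether $\Lambda$ can be made polylogarithmic. For time-indexed MDPs, our bounds match up to logarithms when $k$ is constant, but they leave a gap as $k$ grows.

All of our statements concern the worst case over tabular problems, with a budget of whole episodes. They are consistent with the empirical gains reported by Kumar et al. (2022). A guarantee that explains those gains must use further structure, such as generalization across states or a return to the demonstrated states after a mistake.

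# Appendices

## A Pseudocode for the Algorithm

For a set $\mathcal K$ of states, let $\pi_{\mathcal K}$ take the expert's action on $\mathcal K$ and a uniformly random action elsewhere.

**Algorithm 1 (Repeated collection).**

1. Collect $\lfloor n/2\rfloor$ expert episodes, and let $\mathcal K_1$ be the set of visited states. If $k=1$, return $\pi_{\mathcal K_1}$.
2. Set $k'=\min\{k,\lfloor n/2\rfloor\}$ and $m=\lfloor n/(2(k'-1))\rfloor$.
3. For $t=1,\dots,k'-1$, collect $m$ episodes of $\pi_{\mathcal K_t}$. Add the visited states to $\mathcal K_t$ to form $\mathcal K_{t+1}$.
4. Return $\pi_{\mathcal K_t}$ for a uniformly random $t\in\{1,\dots,k'-1\}$.

## B Proofs

We use the performance difference identity, which follows by telescoping and holds for history-dependent policies:
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).\tag{1}$$

### B.1 Proof of Theorem 4.1

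All sums are over nonterminal states. Let $u_{\mathcal K}(s)$ be the probability that an episode of $\pi_{\mathcal K}$ visits $s$. Let $p(\mathcal K)$ be the probability that an expert episode visits a nonterminal state outside $\mathcal K$. The two policies agree until the first such visit. Hence $u_{\mathcal K}(s)\le p(\mathcal K)$ for $s\notin\mathcal K$, and
$$J(\pi^*)-J(\pi_{\mathcal K})\le\min\Big\{p(\mathcal K),\ \Delta\sum_{s\notin\mathcal K}u_{\mathcal K}(s)\Big\}.\tag{2}$$
The first bound uses Condition 3.1. The second uses (1) and Conditions 3.2–3.3.

Since $u(1-u)^j\le1/(j+1)$ on $[0,1]$, a union bound over states gives $\mathbb E\,p(\mathcal K_1)\le2S/n$. Also $p(\mathcal K_t)\le p(\mathcal K_1)$. The output therefore has expected suboptimality at most $(2S/n)\min\{1,\Delta S\}$, which settles $k=1$.

Now let $k\ge2$. A state $s\notin\mathcal K_t$ with $u=u_{\mathcal K_t}(s)$ is added in the next batch with probability
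$$1-(1-u)^m\ge\frac{mu}{1+mu}\ge\frac{u}{1/m+p(\mathcal K_1)}.$$
Each state is added at most once, so
$$\mathbb E\Big[\sum_{t=1}^{k'-1}\sum_{s\notin\mathcal K_t}u_{\mathcal K_t}(s)\ \Big|\ \mathcal K_1\Big]\le S\Big(\frac1m+p(\mathcal K_1)\Big).$$
We have $m(k'-1)\ge n/4$ and $k'-1\ge k'/2$. By (2), the expected suboptimality is at most $(4\Delta S/n)(1+S/k')$. If $k'<k$, then $S/k'\le3$. Together with the bound $2S/n$, this proves the theorem. ∎

### B.2 Proof of Theorem 4.2

#### B.2.1 Parameters and a basic bound

Set
$$D=\Big\lceil\sqrt{\tfrac{\log(3k)}{\log\iota}}\Big\rceil,\qquad q=\lceil(3k)^{1/D}\rceil,\qquad b=q\iota+1,$$
$$W=(\iota+1)^{D+1},\qquad M=200\,b^{D+2}W^2,\qquad\lambda=M/k.$$
Since $q^D\ge3k$ and $b\le4\iota(3k)^{1/D}$,
$$W^2\le\lambda\le600\,(4\iota)^{3D+4}(3k)^{2/D}.$$
We may therefore choose $c$ so that $\Lambda\ge512\lambda^3$.

Let $x=8k/\Delta$. Then $x\le e^{\iota/20}$, $\iota\ge42$, $b\le x\iota$ and $D\le\iota$. Consequently,
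$$x\iota^22^{-\iota}\le0.01,\qquad xe^{-\iota/3}\le0.01,\qquad x\iota(3/4)^\iota\le0.01.\tag{3}$$

All of our instances have the same reward structure. There are two terminal states: a *goal*, with reward $1/H$ per step, and a *failure* state, with reward $0$. At each nonterminal state, one of the two actions is *correct* and earns $1/H$. The other is a *mistake*. It earns $0$, and with probability $(\Delta-1/H)/\gamma\le\Delta$ it leads to failure instead of its usual destination.

Correct actions never lead to failure. Hence $V^*=1$ outside the failure state, and every mistake has gap exactly $\Delta$. Conditions 3.1–3.2 hold. We choose the correct actions independently and uniformly at random, and bound the average suboptimality over the random instance.

First give each of the $S$ states initial probability $1/(2n)$, put the remaining mass on the goal, and let every state lead to the goal. Each state is unseen with probability at least $1/2$, and the learner then errs there with probability $1/2$. Thus
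$$\mathcal R_k\ge\frac{\Delta S}{8n}.\tag{4}$$
Since $\Phi_k\le(S/n)(\Delta+\min\{1,\Delta S/k\})$, it remains to prove
$$\mathcal R_k\ge\frac{S}{128\lambda^2n}\min\{1,\Delta S/k\}.\tag{5}$$

Let $\ell=\lfloor\min\{1/(\Delta W),\,S/M\}\rfloor$. If $\ell<\iota$, then $\min\{1/\Delta,S/k\}\le\lambda\iota\le\lambda^2$, so (4) implies (5). Assume from now on that $\ell\ge\iota$. In particular $k\le S\le n$, and $n_0:=\lceil n/k\rceil\le2n/k$.

#### B.2.2 The hard instance

**Blocks.** Take an ordered complete $b$-ary tree with leaves at level $1$ and root at level $D+1$. Its nodes are called *blocks*, and its $b^D$ leaves are called *ladders*.

Each non-root block of level $j$ has its own level-$j$ *corridor*. Each ladder also has $\ell$ level-$0$ corridors, called its *rungs*. The *parent* of a rung is its ladder, and the parent of a block's own corridor is the parent of that block. Thus a level-$i$ corridor has a parent of level $i+1$.

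**Corridors.** Let $z_i=(\iota+1)^{D-i}$. A level-$i$ corridor has positions $1,\dots,\iota z_i$, with $m_i$ states at each position, where
$$m_0=1,\qquad m_i=200\,bW\ell q^i\quad(i\ge1).$$
To *enter* the corridor is to move to a uniformly random state at position $z_iY$. Here $Y\in\{1,\dots,\iota\}$ is drawn afresh, with $\mathbb P(Y\le y)=2^{y-\iota}$ for $y=1,\dots,\iota$.

**Transitions.**

- A correct action above position $1$ moves to a uniformly random state at the next lower position.
- A correct action at position $1$ *completes* the corridor and enters its parent's own corridor. If the parent is the root, it leads to the goal.
- A mistake in a rung enters the next rung of the same ladder. A mistake in the last rung leads to the goal.
- A mistake in the own corridor of a block $B$ enters the first rung of the first ladder to the right of $B$. If there is no such ladder, it leads to the goal.

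List the blocks' corridors in post-order, with each ladder's rungs just before its own corridor. Every transition decreases the position, moves forward in this list, or reaches a terminal state. So Condition 3.3 holds.

An episode *enters a block* when it enters a rung of one of the block's ladders. It always does so at the block's first ladder, and the children that it enters form an initial segment of the block's children. Summing a geometric series gives
$$\sum_{i'=i+1}^{D}\iota z_{i'}=z_i-1,\qquad\sum_{i=0}^D\iota z_i=W-1.\tag{6}$$
In particular, fewer than $W$ consecutive correct actions always reach the goal.

For $i\ge1$ there are $b^{D+1-i}$ level-$i$ corridors, and there are $b^D\ell$ rungs. By (6) and $q\le b$, the structure has at most $M\ell$ states.

**The full MDP.** Take $R=\lfloor S/(M\ell)\rfloor\ge1$ disjoint copies, and add unreachable states to make $S$ in total. An episode starts by entering the first rung of each given copy with probability $\ell/n_0$. Otherwise it starts at the goal. This is a valid distribution because $R\ell/n_0\le Sk/(Mn)\le1$. Finally, name the nonterminal states by a uniformly random permutation.

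#### B.2.3 What the learner knows

Fix the random seeds of the learner and its policies. Each of the following changes can only help the learner.

1. It has $2k$ rounds of exactly $n_0$ episodes. Splitting and padding the original batches gives at most $n/n_0+k\le2k$ such rounds.
2. Episodes run until the goal, without stopping or failure. The learner can simulate both, because it knows which actions were mistakes.
3. After each round, it is told the true identity of every visited state.

Call a state *known* in a round if it was visited in an earlier round. The likelihood of the earlier data depends only on the names and correct actions of known states. Given that data, the other names are therefore uniformly permuted, and the other correct actions are independent fair bits.

Fix one copy. Treat an episode of the output policy, conditioned to start in this copy and run without stopping or failure, as round $2k+1$. We call it the *test episode*. Define the following.

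- A round is *regular* if, in each earlier round, at most $2\ell$ episodes started in the copy.
- A level-$j$ block is *young* in round $t$ if it was not entered in any round numbered at most $t-q^{j-1}$.
- A block is *protected* if it and all of its ancestors are young.

A block that is protected in round $t$ was protected in all earlier rounds. The root is always protected, since $q^D\ge2k+1$.

Suppose that the round is regular and that a level-$i$ corridor has a young parent. Each position of the corridor then contains at most $2\ell(q^i-1)$ known states. Hence
$$\text{the known fraction of each position is }0\text{ if }i=0,\text{ and at most }\frac1{100\,bW}\text{ if }i\ge1.\tag{7}$$

#### B.2.4 Skipping a protected block is unreliable

An episode *escapes* from a non-root block $B$ if it enters $B$'s own corridor and later makes a mistake.

**Lemma B.1.** *In a regular round, condition on the earlier rounds and on one episode up to the moment it enters a protected non-root block $B$, before the entry position is drawn. The episode escapes from $B$ with probability at most $3/4$.*

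*Proof.* Let $j$ be the level of $B$. An *attempt* is an entry into a corridor whose parent is $B$. There are at most $\ell$ attempts if $j=1$, and at most $b$ otherwise. The episode enters $B$'s own corridor exactly when it completes an attempt, and this happens at most once.

Condition on the episode up to the start of an attempt. Sample in advance the path that correct actions would follow to the goal. Let $X=z_{j-1}Y$ be its length in the first corridor. By (6), the rest of the path is shorter than $z:=z_{j-1}$.

Independently, list in random order the names that have appeared neither in earlier rounds nor in this episode, and attach a fair bit to each. Assign successive entries of this list to the successive unknown states that the episode visits. No state is visited twice, so this generates names and correct actions with the right conditional law.

Let $\tau$ be the number of consecutive correct actions that the behavior policy would take if shown these entries in order. Set $\tau=\infty$ if it would never err. Then $\tau$ is independent of the sampled path.

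The parent of every corridor on the path is $B$ or an ancestor of $B$, so (7) applies. The first corridor's part of the path contains a known state with probability at most $\eta$, where $\eta=0$ if $j=1$ and $\eta=1/(100b)$ otherwise. The rest contains a known state with probability at most $0.01$, independently of $(\tau,X)$.

Say that the attempt *overshoots* if the episode follows the entire path without a mistake. Then
$$\mathbb P(\text{complete})\le\mathbb P(X\le\tau)+\eta,\qquad\mathbb P(\text{overshoot})\ge0.99\,\mathbb P(X+z\le\tau)-\eta.$$
The law of $Y$ gives, for every $t\in[0,\infty]$,
$$\mathbb P(X+z\le t)\ge\tfrac12\mathbb P(X\le t)-2^{-\iota}.$$
Averaging over $\tau$, we obtain
$$\mathbb P(\text{overshoot})\ge\tfrac13\mathbb P(\text{complete})-2^{-\iota}-2\eta.$$

A completed attempt results in exactly one of an escape and an overshoot. Sum over attempts, of which at most one is completed. By (3),
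$$\mathbb P(\text{escape})\le\tfrac23+\max\{\ell,b\}\,2^{-\iota}+0.02\le\tfrac34.\qquad\blacksquare$$

Let $\mathcal E$ be the event that both of the following hold.

- All rounds $1,\dots,2k+1$ are regular.
- For no episode in the copy and no $j\le D$ does the episode enter $\iota$ protected level-$j$ blocks and escape from each of the first $\iota$.

The number of episodes starting in the copy in a training round is binomial with mean $\ell$. In a regular round, Lemma B.1 bounds the probability of the excluded sequence of escapes by $(3/4)^\iota$, for each episode and level. A Chernoff bound, a union bound and (3) give
$$\mathbb P(\mathcal E^c)\le2k\,e^{-\ell/3}+(2k\ell+1)D(3/4)^\iota\le0.02.\tag{8}$$
This uses only the conditional law of each single episode. It does not require different episodes to be independent under the random naming.

#### B.2.5 The learner advances slowly

**Lemma B.2.** *On $\mathcal E$, if a block of level at least $2$ is protected in round $t$, then its last child is not entered in rounds $1,\dots,t$.*

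*Proof.* For $j\le D$, let $(A_j)$ be the following statement: an episode that enters a protected level-$j$ block, and then a ladder to its right, escapes from that block.

Statement $(A_1)$ holds because a mistake in the last rung leads to the goal. We show that $(A_j)$ implies the lemma at level $j+1$, and that this in turn implies $(A_{j+1})$.

By $(A_j)$ and $\mathcal E$, no episode enters more than $\iota$ protected level-$j$ blocks. Let $B$ have level $j+1$ and be protected in round $t$. All entries into $B$ so far occurred in the last $q^j$ rounds, including round $t$. Divide these rounds into at most $q$ intervals of length at most $q^{j-1}$.

A child of $B$ that was not entered before an interval is young throughout that interval, and hence protected. Episodes enter the children in order, starting from the first. So each interval adds at most $\iota$ children to those already entered. In total, at most $q\iota<b$ children are entered, which proves the lemma for $B$.

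Finally, an episode can move to the right of $B$ only by escaping from $B$ or by passing through its last child. We have excluded the latter, so $(A_{j+1})$ holds when $j<D$. ∎

#### B.2.6 Suboptimality of the output policy

The test episode can reach the goal in three ways.

1. **It errs in the own corridor of a block that contains the last ladder.** This requires entering the root's last child, which Lemma B.2 excludes on $\mathcal E$.
2. **It completes a level-$D$ corridor.** There are $b$ of these, and (7) applies to them in a regular round. The output policy cannot consult the expert, so it acts correctly at each unknown state with conditional probability $1/2$. In a regular round, this case therefore has probability at most
$$b\Big(\frac1{100b}+\mathbb E\,2^{-Y}\Big)\le0.01+b\iota2^{-\iota}\le0.02.$$
3. **It errs in the last rung of a ladder.** It has then made at least $\ell$ mistakes.

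By (8), the test episode makes at least $\ell$ mistakes with probability at least $1/2$. By (6), the first $\ell$ of them occur before time $\ell W\le H$, so each has discount at least $\gamma^H\ge1/4$.

Now restore the failure transitions. The episode survives these mistakes with probability at least $1-\ell\Delta\ge1/2$. By (1), the expected loss conditional on starting in the copy is at least $\ell\Delta/16$.

Sum over copies, using $R\ell\ge S/(2M)$ and $n_0\le2n/k$:
$$\mathcal R_k\ge\frac{R\ell}{n_0}\cdot\frac{\ell\Delta}{16}\ge\frac{S\ell\Delta}{64\lambda n}.$$
Since $\ell\ge\min\{1/\Delta,S/k\}/(2\lambda)$, this proves (5) and the theorem. ∎

### B.3 Proof of Theorem 4.3

Keep $D,q,b,W,M,\lambda$ from Appendix B.2, with $\Delta=1/H$, and let $n_0=\lceil n/k\rceil$. Set $\theta=4Wb^D/H$. The hypothesis gives $\theta\le1$, $H\ge4W$ and $MW\iota\le S_0$.

**The instance.** Modify the construction as follows.

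- Each ladder has a single rung, and a mistake in it re-enters that rung.
- On completing the rung, the episode consults a coin with heads probability $\theta$. Heads enters the ladder's own corridor. Tails re-enters the rung.
- The widths are $m_0=1$ and $m_i=200\,bW^2\iota q^i$ for $i\ge1$.
- Each state is paired with the time step. A transition that would enter a rung at time $H-W$ or later leads to the goal instead.

Correct actions are independent across time-indexed states, and names are permuted separately at each time. One copy has at most $MW\iota$ states per time step.

Take $R=\lfloor S_0/(MW\iota)\rfloor$ copies, each with initial probability $\iota/(\theta n_0)$. These probabilities sum to at most $S_0H/n\le1$, and the remaining mass goes to the goal.

**The two lemmas still hold.** Draw a hidden coin in advance for every episode and time. Call a round regular if, for every earlier round and every time, at most $2\iota$ episodes both started in the fixed copy and had heads at that time. Each such count is binomial with mean $\iota$. So some round is irregular with probability at most $2kHe^{-\iota/3}\le0.01$.

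An episode in a corridor of level at least $1$ had heads at one of the preceding $W$ times. Before a regular round, each earlier round therefore revealed at most $2\iota W$ states per position and time. Thus (7) holds at every time step.

In the proof of Lemma B.1, the random list now has one unknown name for each time step. For $j=1$ there are at most $H$ attempts, and we count an attempt as completed only if its coin is heads. Since $\eta=0$ in this case, the bounds on the completion and overshoot probabilities are both multiplied by $\theta$. The inequality between them is preserved, and $H2^{-\iota}\le0.01$ by (3). The case $j\ge2$ is unchanged, as is Lemma B.2.

The expected number of episodes in the copy, including the test episode, is $2k\iota/\theta+1\le x$. So again $\mathbb P(\mathcal E^c)\le0.02$.

**Counting mistakes.** As in Appendix B.2.6, with probability at least $0.96$ the test episode neither enters the root's last child nor completes a level-$D$ corridor. It then lasts at least $H-W$ steps.

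Cut the episode at each entry into a rung. Each piece is shorter than $W$, so there are at least $H/W-1\ge3H/(4W)$ pieces. Each piece ends with a mistake or with tails.

At most $b^D$ consulted coins are heads, since heads leaves a ladder permanently. An episode with fewer than $H/(4W)$ mistakes must therefore consult at least $\lceil H/(2W)\rceil$ coins, with at most $b^D$ heads among them. The number of heads among that many coins has mean at least $2b^D$. By a Chernoff bound, this event has probability at most $e^{-b^D/4}\le0.01$.

The test episode thus makes at least $H/(4W)$ mistakes with probability at least $1/2$. Each costs at least $\gamma^H/H\ge1/(4H)$. Summing over copies, the expected suboptimality is at least
$$\frac{R\iota}{\theta n_0}\cdot\frac1{32W}\ \ge\ \frac{S_0H}{n}\cdot\frac{k}{512\,Mb^DW^3}\ \ge\ \frac{S}{512\,nk\lambda^3}\ \ge\ \frac{S}{nk\Lambda},$$
where the middle inequality uses $b^DW^2\le M=k\lambda$ and $W\le\lambda$. ∎
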